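# Adaptive Simulation of Cost Distributions: The Optimal Rate in the Number of Model Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each replication of a simulation consults a deterministic model on a finite random subset $R$ of a countable set, and that we pay only for evaluating the model at new points. Let $\Phi_n=\inf_{|A|\le n}E\sqrt{\min(|R\setminus A|/n,\,1)}$. We give an adaptive control variate estimator with no tuning parameters. From $8n$ evaluations, it estimates the mean of any output bounded by 1 with root mean squared error at most $60\Phi_n$.

We prove a matching lower bound on every countable Markov chain that is absorbed almost surely. Any method that estimates the probability of a positive accumulated cost from $n$ evaluations has error at least $c\,\Phi_{17n}$, with probability at least $c$, for some real-valued cost function. Here $c>0$ is an absolute constant, and the method may know the transition matrix.

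It follows that this probability can be estimated at an exponential rate, for every cost function, exactly when the sorted hitting probabilities of the states decay exponentially. Under that condition our estimator also converges exponentially for the expected cost, given a moment of order greater than one.

**Keywords:** Adaptive Monte Carlo, control variates, Russian roulette, minimax rates, exponential convergence.

## 1 Introduction

A control variate is a random variable with known mean that is used to cancel part of the noise in a simulation. A fixed control variate usually changes only the constant in the canonical $n^{-1/2}$ rate. Henderson and Simon [5] showed that the rate itself improves if one has a family of control variates with a zero-variance member, and learns that member during the simulation. For the expected cost to absorption of a finite Markov chain, they used approximating martingales [4] to obtain exponential convergence. Related schemes appear in [3, 7, 2, 12], and families with no perfect member are treated in [6].

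The exponential schemes of [5] need an averaging parameter to exceed an unknown threshold. The authors asked whether fast convergence is possible without such tuning, and obtained the rate $n^{-1}$. They also asked whether fast rates are feasible when the state space is large or infinite. Behind both questions is a more basic one: for a given chain, how fast can any simulation method converge?

To answer it we need a unit of work that applies to all methods. We count *model evaluations*. For a Markov chain, one evaluation reveals the cost and the transition probabilities at one state, and the result can be stored. Let $R$ be the set of points at which one replication consults the model, and write $a\wedge b=\min(a,b)$.

**Definition 1** *For $n\ge1$, let*
$$\Phi_n=\inf_{|A|\le n}E\sqrt{\frac{|R\setminus A|\wedge n}{n}},\tag{1}$$
*where the infimum is over deterministic sets $A$.*

**Definition 2** *An estimator uses $n$ evaluations if it evaluates the model at no more than $n$ points, which it may choose adaptively and at random. As in [5], estimators $\hat\alpha_n$ converge to $\alpha$ at rate $\varepsilon_n$ if $(\hat\alpha_n-\alpha)/\varepsilon_n$ is bounded in probability. We then write $\hat\alpha_n-\alpha=O_p(\varepsilon_n)$.*

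Our main result is that (1) is the optimal rate for the distribution of the accumulated cost $X$. Fix any almost surely absorbed chain on a countable state space. Let $\mathrm{err}_n$ be the smallest root mean squared error with which $P(X>0)$ can be estimated using $n$ evaluations, in the worst case over real-valued cost functions. Theorems 2 and 6 give
$$c'\,\Phi_{17n}\ \le\ \mathrm{err}_n\ \le\ 60\,\Phi_{\lfloor n/8\rfloor},\qquad n\ge8,\tag{2}$$
with an absolute constant $c'>0$. No discounting, moment or sparsity condition is imposed, and there are no logarithmic factors. The lower bound applies even to methods that are given the transition matrix for free. The upper bound is attained by one estimator that knows nothing about the chain in advance. That estimator needs no Markov structure, and handles any bounded output.

Two qualifications are needed. First, we do not charge for arithmetic or for reusing stored values, so the results matter most when the model is expensive to evaluate. Remark 2 describes the remaining work. Second, the lower bound concerns $P(X>0)$ and allows costs of both signs. Other performance measures, or restricted costs, may be easier.

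The closest earlier results concern linear problems. Optimal Monte Carlo errors for integration are studied in [10]. Weare and Webber [17] solve linear systems faster than the canonical rate when the sorted entries of the solution decay quickly. Their main bound depends on a contraction factor. The sublinear-time solvers of [9] depend on a similar gap. Bertram et al. [1] estimate a single personalized PageRank value, with a constant termination probability, in running time that is instance-optimal up to polylogarithmic factors. We are not aware of an earlier result that determines the optimal error for a nonlinear path functional on every chain.

The ingredients of our estimator are familiar. Exact computation on part of the state space is combined with simulation elsewhere in [18]. Simulated paths are used to grow such a part in [8], and explored outcomes are removed from further sampling in [15]. Random truncation with reweighting, or Russian roulette, is analyzed in [11, 14]. Our contribution is to show that one fixed roulette, applied only to new evaluations, makes this combination optimal. The lower bound uses the method of two priors [16], and the fact that a majority of $k$ inputs amplifies a small bias by a factor of order $\sqrt k$. A related square-root bound for decision trees appears in [13].

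Section 2 introduces the Markov chain problem and computes $\Phi_n$ in several cases. Section 3 gives the general setting. The estimator is analyzed in Section 4, and the lower bound is proved in Section 5. Section 6 characterizes exponential convergence, and Section 7 lists some open questions.

## 2 An Example

Let $S$ be countable, and let $Z$ be a Markov chain on $S\cup\{0\}$ with a fixed initial state in $S$. Suppose that $Z$ reaches the absorbing state 0 at an almost surely finite time $T$. Given a cost function $g:S\to\mathbb R$, put
$$X=\sum_{k=0}^{T-1}g(Z_k),\qquad R=\{Z_0,\dots,Z_{T-1}\}.\tag{3}$$
Evaluating the model at $x$ returns $g(x)$ and the transition probabilities out of $x$. This is the example of [5], except that $S$ and $ET$ may be infinite. Let $q(x)=P(x\in R)$.

Consider first a busy period of a single-server queue. Here $Z$ is a nearest-neighbor walk started at 1, and the ratio of the upward to the downward probability is $\rho\le1$. Since $R$ is an interval,
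$$q(2n)\le\Phi_n\le q(n+1).$$
If $\rho<1$ then $q(k)$ is of order $\rho^k$, so the optimal rate is exponential. If $\rho=1$ then $q(k)=1/k$, so the optimal rate is $n^{-1}$, although $ET=\infty$.

Next let $Z$ descend a binary tree from the root, choosing children uniformly, with an absorption probability that depends only on depth. Then $|R|=T$. With $k=\lfloor\log_2n\rfloor$,
$$\tfrac12E\sqrt{(T-k-2)_+\wedge n}\ \le\ \sqrt n\,\Phi_n\ \le\ E\sqrt{(T-k)_+\wedge n}.$$
For the upper bound, take $A$ to be the first $k$ levels. For the lower bound, note that any set of at most $n$ states misses at least half of the subtrees rooted at depth $k+2$. For a nonnegative integer-valued $W$, the quantity $E\sqrt{W\wedge n}$ is of order $\sum_{j\le n}j^{-1/2}P(W\ge j)$. This gives the following optimal rates.

| $P(T\ge j)$ | Order of $\Phi_n$ |
|---|---|
| $\rho^{\,j-1}$, $0<\rho<1$ | $n^{-1/2-\log_2(1/\rho)}$ |
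| $j^{-a}$, $a>1/2$ | $n^{-1/2}(\ln n)^{1/2-a}$ |
| $j^{-1/2}$ | $n^{-1/2}\ln n$ |
| $j^{-a}$, $0<a<1/2$ | $n^{-a}$ |

## 3 Structuring the Problem

A *model* is an unknown deterministic function $f$ on a countable set $S$. A *replication* is one execution of a known randomized program that requests values of $f$ and returns a real number $X$. Each request may depend on earlier answers. We assume that the program halts almost surely, so the set $R$ of requested points is finite. As before, $q(x)=P(x\in R)$. We wish to estimate $\alpha=E\varphi(X)$ for a given function $\varphi$.

For $A\subset S$, define
$$u(A)=E[\varphi(X);R\subset A],\qquad Y(A)=u(A)-\varphi(X)1(R\subset A).$$
Both $u(A)$ and $P(R\subset A)$ are determined by the values of $f$ on $A$. Each $Y(A)$ has mean zero, and $\varphi(X)+Y(S)=\alpha$. We therefore have a family of control variates, indexed by sets, that contains a perfect control variate in the sense of [5].

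The controlled output $\varphi(X)+Y(A)$ requires $L=|R\setminus A|$ new evaluations, and $L$ may be very large. So we draw an independent integer $\kappa$ with
$$P(\kappa\ge k)=k^{-1/2},\qquad k\ge1,\tag{4}$$
and abandon the replication if it asks for more than $\kappa$ new points. The quantity
$$u(A)+\sqrt L\,\varphi(X)1(L\le\kappa)$$
still has mean $\alpha$. The exponent in (4) is chosen so that, when $|\varphi|\le1$, the square of the random term never exceeds the number of evaluations spent on it.

We record some elementary properties of (1). Let $e_n=\inf_{|A|\le n}P(R\not\subset A)$.

**Proposition 1** *The sequence $\Phi_n$ is nonincreasing, and $e_n/\sqrt n\le\Phi_n\le e_n$. If $E\sqrt{|R|}<\infty$, then $\Phi_n=o(n^{-1/2})$. In the setting of Section 2, if $E\sqrt{|R|}\le C$ from every initial state, then $\Phi_n\le Ce_n/\sqrt n$.*

**Proof:** The first sentence is immediate from (1). For the second, take sets $A_n\uparrow S$ with $|A_n|\le n$ and use dominated convergence. For the third, apply the strong Markov property at the first visit to $S\setminus A$. ■

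## 4 An Adaptive Estimator using Sample Means

A *run* with a budget of $m=2n$ evaluations proceeds as follows.

1. Set $A_0=\emptyset$ and $t=1$.
2. Let $b_t=m-|A_{t-1}|$ be the remaining budget. Draw $\kappa_t$ from (4), and start an independent replication. Answer requests in $A_{t-1}$ from storage. Abandon the replication if it asks for more than $\kappa_t\wedge b_t$ new points. Let $A_t$ be the set of all points evaluated so far.
3. Write $(X_t,R_t)$ for the result that the replication would give if completed, and put $L_t=|R_t\setminus A_{t-1}|$. Set
$$\zeta_t=\sqrt{L_t}\,\varphi(X_t)1(L_t\le\kappa_t\wedge b_t),\qquad \hat X_t=u(A_{t-1})+\zeta_t.$$
4. If $L_t\wedge\kappa_t>b_t$, set $\tau=t$ and return $\mathcal A_n=\tau^{-1}\sum_{t\le\tau}\hat X_t$. Otherwise increment $t$ and go to step 2.

The budget has no effect until it is exhausted, so it need not be fixed in advance.

If at most $m$ points have $q(x)>0$, then all of them are eventually evaluated. At that stage $P(R\subset A_t)=1$, and we stop and return the exact value $u(A_t)=\alpha$. We exclude this trivial case from the analysis. Otherwise $\tau<\infty$ almost surely. To see this, fix $m+1$ points with $q(x)>0$. At each stage, the conditional probability of either evaluating another of them or stopping is bounded away from zero.

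Our final estimator $\mathcal U_n$ is the average of the outputs of four independent runs, weighted by their values of $\tau$. It uses $8n$ evaluations.

**Theorem 2** *For every simulation as in Section 3, every $\varphi$ with $|\varphi|\le1$, and every $n\ge1$,*
$$\big(E(\mathcal U_n-\alpha)^2\big)^{1/2}\le60\,\Phi_n.$$

We need two lemmas. The first says that the error of a run is of order $\sqrt m/\tau$. The second says that $\tau$ is large whenever some set $A$ makes (1) small, although the run does not know that set. Let $\mathcal F_t$ be the history through stage $t$, and put $D=\tau(\mathcal A_n-\alpha)$.

**Lemma 3** *If $|\varphi|\le1$, then $ED^2\le8m$.*

**Proof:** By (4), on $\{\tau\ge t\}$,
$$E(\hat X_t\mid\mathcal F_{t-1})=\alpha-E\big(\varphi(X_t)1(L_t>b_t)\mid\mathcal F_{t-1}\big).$$
Let $h_t=P(\tau=t\mid\mathcal F_{t-1})$ and $H=\sum_th_t$. On the same event,
$$P(L_t>b_t\mid\mathcal F_{t-1})=\sqrt{b_t+1}\,h_t\le\sqrt{m+1}\,h_t.\tag{5}$$
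Hence $|D|\le|M|+\sqrt{m+1}\,H$, where
$$M=\sum_{t\le\tau}\big(\zeta_t-E(\zeta_t\mid\mathcal F_{t-1})\big).$$
Since $\zeta_t^2\le|A_t|-|A_{t-1}|$, orthogonality of martingale differences gives $EM^2\le m$. Also $E(\sum_{j\ge t}h_j\mid\mathcal F_{t-1})\le1$, and so
$$EH^2\le2E\sum_th_t\sum_{j\ge t}h_j\le2EH\le2.$$
As $m\ge2$, we obtain $ED^2\le(\sqrt m+\sqrt{2m+2})^2\le(1+\sqrt3)^2m\le8m$. ■

**Lemma 4** *For every $t>0$, $P(\tau\le t)\le2t\Phi_n/\sqrt n$.*

**Proof:** Fix $A$ with $|A|\le n$, and put $J_j=\kappa_j\wedge|R_j\setminus A|\wedge n$. By (4),
$$EJ_j=E\sum_{k=1}^{|R\setminus A|\wedge n}k^{-1/2}\le2E\sqrt{|R\setminus A|\wedge n}.$$
When the run stops it has evaluated $2n$ distinct points, at least $n$ of which lie outside $A$. Stage $j$ accounts for at most $\kappa_j\wedge|R_j\setminus A|$ of those outside $A$. Thus $\tau\le t$ implies $\sum_{j\le t}J_j\ge n$. Apply Markov's inequality and take the infimum over $A$. ■

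**Proof of Theorem 2:** Let $(D_i,\tau_i)$, $1\le i\le4$, belong to the four runs, and put $W_i=1/\max_{j\ne i}\tau_j$. Then
$$|\mathcal U_n-\alpha|=\frac{|\sum_iD_i|}{\sum_i\tau_i}\le\sum_i|D_i|W_i,$$
and $W_i$ is independent of $D_i$. Put $a=2\Phi_n/\sqrt n$. Lemma 4 gives $P(W_i\ge y)\le(a/y)^3$, whence $EW_i^2\le3a^2$. Using only $ED_i^2\le9m$, the root mean squared error is at most
$$4\cdot3\sqrt{2n}\cdot\sqrt3\,a=24\sqrt6\,\Phi_n\le60\,\Phi_n.\qquad■$$

**Remark 1** A run supplies its own error bar. For $|\varphi|\le1$, Lemma 3 and Chebyshev's inequality show that $\mathcal A_n\pm3\lambda\sqrt m/\tau$ contains $\alpha$ with probability at least $1-\lambda^{-2}$.

**Remark 2** The values $u(A_t)$ need not be computed exactly. The run uses only their average, which is the mean of
$$\varphi(X)\cdot\tau^{-1}\#\{t\le\tau:R\subset A_{t-1}\}$$
over a fresh replication. This can be sampled without new evaluations, by scoring zero as soon as an unstored point is requested. For $|\varphi|\le1$, averaging $\lceil\tau^2/m\rceil$ such samples adds at most $m$ to $ED^2$, so Theorem 2 and Remark 1 still hold. With $\varepsilon=\sqrt m/\tau$, the run then takes $O(m+\varepsilon^{-2})$ replications. The second term is the usual Monte Carlo sample size for accuracy $\varepsilon$.

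For the expected cost in Section 2, linear algebra can be used instead. Let $P_A$ be the transition matrix restricted to a stored set $A$ containing the initial state, and let $p_0$ be the vector of one-step absorption probabilities. Put $z=(I-P_A)^{-1}p_0$. Then $P(R\subset A)$ and $u(A)$ are the entries at the initial state of $z$ and $(I-P_A)^{-1}(gz)$, where $gz$ is the pointwise product. Stages with $L_t=0$ can be skipped in geometrically distributed batches. At most $m+1$ replications remain, each conditioned to visit an unstored state.

The same run also handles unbounded outputs, at some loss in the rate.

**Theorem 5** *Suppose that infinitely many points have $q(x)>0$, and that $E|X|^p<\infty$ for some $p>1$. With $\varphi(x)=x$,*
$$\mathcal A_n-EX=O_p\big(n^{1/(2p)}\,\Phi_n^{1-1/p}\big).$$

**Proof:** Put $\zeta_t'=\zeta_t1(|X_t|\le t^{1/p})$. We split $D$ into three parts. First,
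$$\sum_{t\le\tau}|\zeta_t-\zeta'_t|\le\sqrt m\sum_{t\ge1}|X_t|1(|X_t|>t^{1/p}).$$
The last sum is finite almost surely by the Borel–Cantelli lemma, and its law does not depend on $n$.

Second, by (5), on $\{\tau\ge t\}$,
$$|u(A_{t-1})+E(\zeta_t'\mid\mathcal F_{t-1})-EX|\le t^{1/p-1}E|X|^p+t^{1/p}\sqrt{m+1}\,h_t.$$
These terms sum to at most $\tau^{1/p}(pE|X|^p+\sqrt{m+1}\,H)$.

Third, let $d_t=\zeta'_t-E(\zeta'_t\mid\mathcal F_{t-1})$ and $M_k=\sum_{t\le k\wedge\tau}t^{-1/p}d_t$. As in Lemma 3, $EM_k^2\le m$, so Doob's inequality gives $E\sup_kM_k^2\le4m$. Summation by parts gives
$$\Big|\sum_{t\le\tau}d_t\Big|\le2\tau^{1/p}\sup_k|M_k|.$$

Together these bounds show that $D/\tau^{1/p}=O_p(\sqrt n)$. Lemma 4 gives $1/\tau=O_p(\Phi_n/\sqrt n)$. The result follows on writing $D/\tau=(D/\tau^{1/p})\,\tau^{1/p-1}$. ■

## 5 A Matching Lower Bound

We treat two settings together.

- **(M)** $X$ and $R$ are given by (3), for any almost surely absorbed Markov chain.
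- **(S)** $R$ has any distribution on the finite subsets of $S$, and $X=\sum_{x\in R}g(x)$.

In both, the estimator knows everything except the cost function $g$, and the target is $\alpha(g)=P(X>0)$. Setting (S) shows that Theorem 2 is sharp, up to the constants in the error and the budget, for every law of $R$.

**Theorem 6** *There is an absolute constant $c>0$ such that the following statements hold in both settings.*

*(i) For every $n$ and every estimator $\hat\alpha_n$ using $n$ evaluations, there is a finitely supported $g:S\to\mathbb R$ for which*
$$P\big(|\hat\alpha_n-\alpha(g)|\ge c\,\Phi_{17n}\big)\ge c.\tag{6}$$

*(ii) Given such estimators for all $n$ in an infinite set $\mathcal N$, there is a single $g:S\to\mathbb R$ for which (6) holds for infinitely many $n\in\mathcal N$.*

The idea is to give the states independent Gaussian costs, with a common bias of $n^{-1/2}$ standard deviations. Such a bias cannot be detected reliably from $n$ evaluations. However, it changes the probability that a sum of $k$ comparable costs is positive by about $\sqrt{(k\wedge n)/n}$. There are two obstacles. Repeated visits may make the summands far from comparable, and a few states may carry most of the effect. Lemmas 7 and 8 deal with these in turn.

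Fix $n$. In setting (M), let $N_x$ be the number of visits to $x$. In setting (S), let $N_x=1(x\in R)$. Put $G_x=E(N_x\mid x\in R)$, with $G_x=1$ if $q(x)=0$, and let $V_x=N_x/G_x$.

In setting (M), conditional on the path up to its first visit to $x$, $N_x$ is geometric on $\{1,2,\dots\}$ with finite mean $G_x$. Under this conditioning,
$$EV_x^2\le2,\qquad P(V_x<\epsilon)\le\epsilon\quad(0<\epsilon\le1).\tag{7}$$
In setting (S), we regard $R$ as being visited in some fixed order, and (7) is trivial.

Given finitely supported weights $w:S\to[0,1]$, define
$$v_x=w_xV_x,\qquad \ell=\sum_{x\in R}w_x.$$
When $\ell>0$, put $\hat v=v/\|v\|_2$ and
$$r=1\wedge\frac{\|\hat v\|_1}{\sqrt n},\qquad s=r\wedge\sqrt{\frac\ell n},\qquad \pi_x=\frac12\left(\frac{\hat v_x}{\|\hat v\|_1}+\hat v_x^2\right).$$
When $\ell=0$, set $s=0$ and $\pi=0$. One can think of $s$ as a lower bound on the sensitivity of a replication to the bias, and of $\pi_x$ as the share due to state $x$. Note that $\sum_x\pi_x=1$ when $\ell>0$.

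**Lemma 7** *For any weights $w$, $Es\ge2^{-10}E\sqrt{(\ell\wedge n)/n}$.*

**Proof:** For $y>0$, define
$$\chi(y)=\sqrt{y\wedge n},\qquad\lambda(y)=\max(1,y/n)^{1/3},\qquad\psi(y)=\frac{\chi(y)}{y\lambda(y)},$$
and put $\chi(0)=0$. Both $\psi(y)$ and $\chi(y)/y$ are decreasing.

List the visited states of positive weight as $x_1,x_2,\dots$, in order of first visit. The partial sum $\ell_k=w_{x_1}+\dots+w_{x_k}$ is known at the first visit to $x_k$. Since $\psi(y)$ equals $y^{-1/2}$ for $y\le n$ and $n^{5/6}y^{-4/3}$ for $y>n$,
$$\sum_kw_{x_k}\psi(\ell_k)\le\int_0^\ell\psi(y)\,dy\le5\chi(\ell).\tag{8}$$

Let $B_1$ be the event that $\sum_kw_{x_k}V_{x_k}^2>40\ell\lambda(\ell)$. By (7) and (8),
$$E[\chi(\ell);B_1]\le\frac1{40}E\sum_kw_{x_k}V_{x_k}^2\psi(\ell_k)\le\frac14E\chi(\ell).$$
Call $k$ *bad* if $V_{x_k}<1/(40\lambda(\ell_k))$. Let $B_2$ be the event that the bad indices have total weight greater than $\ell/2$. Again by (7) and (8),
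$$E[\chi(\ell);B_2]\le2E\sum_{k\text{ bad}}w_{x_k}\frac{\chi(\ell_k)}{\ell_k}\le\frac2{40}E\sum_kw_{x_k}\psi(\ell_k)\le\frac14E\chi(\ell).$$

Suppose that $\ell>0$ and neither event occurs. Then $\|v\|_1\ge\ell/(80\lambda(\ell))$. Because $w\le1$, we also have $\|v\|_2^2\le40\ell\lambda(\ell)$. Hence
$$\|\hat v\|_1\ge\frac{\sqrt\ell\,\lambda(\ell)^{-3/2}}{80\sqrt{40}}\ge2^{-9}\chi(\ell),$$
and so $s\ge2^{-9}\chi(\ell)/\sqrt n$. The complement of $B_1\cup B_2$ carries at least half of $E\chi(\ell)$, which proves the lemma. ■

For the next two lemmas, write $\Phi=\Phi_{17n}$ and assume that $\Phi>0$.

**Lemma 8** *For any $F_0\subset S$ with $|F_0|\le n$, there are weights $w$, vanishing on $F_0$, such that $\bar s=Es$ satisfies*
$$\bar s\ge2^{-11}\Phi,\qquad E[s\pi_x]\le\frac{\bar s}{16n}\quad\text{for all }x\in S.\tag{9}$$

**Proof:** Choose a finite set $F$, disjoint from $F_0$, with $P(R\not\subset F\cup F_0)\le\Phi/2$. Consider weights $w\in[0,1]^F$, extended by zero, and put $I_x(w)=E[s\pi_x]$.

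For each replication, $s\pi_x$ is a continuous function of $w$. This is clear where $\ell>0$, and it holds where $\ell=0$ because $s\le\sqrt{\ell/n}$. By bounded convergence, $I_x$ is continuous. Also $I_x(w)=0$ whenever $w_x=0$.

Let $\eta=2^{-11}\Phi/(16n)$. By Brouwer's theorem, the map
$$w_x\mapsto\max\{0,\ \min\{1,\ w_x+\eta-I_x(w)\}\},\qquad x\in F,$$
has a fixed point. No coordinate of the fixed point is zero. Therefore $I_x\le\eta$ for all $x$, with equality on $A=\{x\in F:w_x<1\}$.

Suppose that $\bar s<2^{-11}\Phi$. Since $\sum_xI_x=\bar s$, we have $|A|<16n$, and so $|A\cup F_0|\le17n$. On the event $\{R\subset F\cup F_0\}$ we have $\ell\ge|R\setminus(A\cup F_0)|$. Hence
$$E\sqrt{(\ell\wedge n)/n}\ge\Phi-\Phi/2.$$
Lemma 7 then gives $\bar s\ge2^{-11}\Phi$, a contradiction. So $\bar s\ge2^{-11}\Phi=16n\eta$, and (9) follows. ■

Take the weights from Lemma 8. For $\xi\in\mathbb R^S$, define
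$$\beta(\xi)=P(\langle v,\xi\rangle>0),$$
where the probability is over the replication. For $\theta\in\{0,1\}$, let $\mathbb P_\theta$ make the coordinates of $\xi$ independent $N(\theta/\sqrt n,1)$ variables. These measures also govern the estimator's own randomness. We reserve $P$ and $E$ for the replication. Let $\mathbb P=(\mathbb P_0+\mathbb P_1)/2$.

**Lemma 9** *There is an absolute constant $c_2>0$ such that every estimator $\hat\beta$ that reads at most $n$ coordinates of $\xi$ satisfies*
$$\mathbb P\big(|\hat\beta-\beta(\xi)|\ge c_2\Phi\big)\ge c_2.$$

**Proof:** Since $\Phi>0$ forces $|S|>n$, we may assume that the estimator reads a set $Q$ of exactly $n$ coordinates. Let $\mathcal D$ consist of its random seed and the values it reads.

Under $\mathbb P_\theta$, these values are independent $N(\theta/\sqrt n,1)$ variables, independent of the seed. Given $\mathcal D$, the unread coordinates keep their original law. The likelihood ratio of $\mathcal D$ is therefore
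$$\Lambda=\exp\Big(n^{-1/2}\sum_{x\in Q}\xi_x-\tfrac12\Big).$$
The event $\Gamma=\{\Lambda\ge e^{-3/2}\}$ has $\mathbb P_0(\Gamma)\ge3/4$.

Let $\xi^+$ be obtained by adding $n^{-1/2}$ to every unread coordinate. The law of $(\mathcal D,\xi^+)$ under $\Lambda\,d\mathbb P_0$ is the law of $(\mathcal D,\xi)$ under $\mathbb P_1$. Since $\hat\beta$ depends only on $\mathcal D$, for every $\epsilon>0$,
$$\mathbb P\big(|\hat\beta-\beta(\xi)|\ge\epsilon\big)\ge\tfrac12e^{-3/2}\,\mathbb P_0\big(\Gamma,\ \beta(\xi^+)-\beta(\xi)\ge2\epsilon\big).\tag{10}$$

For the rest of the proof, expectations over replications are restricted to $\{\ell>0\}$. Write $\pi(Q)=\sum_{x\in Q}\pi_x$. If $\pi(Q)\le1/4$, then
$$\sum_{x\notin Q}\hat v_x\ge\tfrac12\|\hat v\|_1,\qquad\sum_{x\notin Q}\hat v_x^2\ge\tfrac12.\tag{11}$$
Passing from $\xi$ to $\xi^+$ never decreases $\langle\hat v,\xi\rangle$, and under (11) it increases it by at least $r/2$. Let $J$ be the indicator of $-r/2<\langle\hat v,\xi\rangle\le0$. Since $s\le r$,
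$$1_\Gamma\,\big(\beta(\xi^+)-\beta(\xi)\big)\ \ge\ \Delta:=1_\Gamma\,E\Big[\frac sr\,J\,1(\pi(Q)\le1/4)\Big].\tag{12}$$
We now bound the first two moments of $\Delta$.

*First moment.* Fix a replication, and put $M=\sum_{x\in Q}\hat v_x\xi_x$. Under $\mathbb P_0$ this is a sum of martingale differences, so $\mathbb E_0M^2\le1$ and $\mathbb P_0(|M|>2)\le1/4$.

If $\pi(Q)\le1/4$, then given $\mathcal D$ the variable $\langle\hat v,\xi\rangle$ is normal with mean $M$ and variance in $[1/2,1]$. If also $|M|\le2$, its density on $[-1/2,0]$ is at least $e^{-25/4}/\sqrt{2\pi}$. In that case $\mathbb E_0(J\mid\mathcal D)\ge4c_1r$, where $c_1=e^{-25/4}/(8\sqrt{2\pi})$.

By (9), every set $Q$ of size $n$ satisfies
$$E[s;\pi(Q)>1/4]\le4\sum_{x\in Q}E[s\pi_x]\le\bar s/4.$$
We now average over both the replication and $\mathcal D$, discarding the three events $\Gamma^c$, $\{|M|>2\}$ and $\{\pi(Q)>1/4\}$. This gives
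$$\mathbb E_0\Delta\ge4c_1(\bar s-3\bar s/4)=c_1\bar s.$$

*Second moment.* Let primes refer to an independent replication. Then
$$\mathbb E_0\Delta^2\le E\Big[\frac{ss'}{rr'}\,\mathbb E_0(JJ')\Big].$$
Under $\mathbb P_0$, the variables $\langle\hat v,\xi\rangle$ and $\langle\hat v',\xi\rangle$ are standard normal with correlation $\langle\hat v,\hat v'\rangle\ge0$. In particular, $\mathbb E_0(JJ')\le r\wedge r'$.

If $r=1$ or $r'=1$, this bound equals $rr'$. If the correlation is at most $1/2$, the joint density is at most 1, and again $\mathbb E_0(JJ')\le rr'$. Such pairs contribute at most $\bar s^2$ in total.

For the remaining pairs, $r,r'<1$ and $\mathbb E_0(JJ')\le2r\langle\hat v,\hat v'\rangle$. Since $r'<1$, we have $\hat v'_x/r'\le2\sqrt n\,\pi'_x$. Since $r<1$, we have $\|\hat v\|_1\le\sqrt n$. By (9), these pairs contribute at most
$$4\sqrt n\,E\Big[s\,1(r<1)\sum_x\hat v_x\,E[s'\pi'_x]\Big]\le4\sqrt n\cdot\bar s\sqrt n\cdot\frac{\bar s}{16n}=\frac{\bar s^2}4.$$

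Thus $\mathbb E_0\Delta^2\le5\bar s^2/4$, and the Paley–Zygmund inequality gives
$$\mathbb P_0(\Delta\ge c_1\bar s/2)\ge c_1^2/5.$$
The lemma follows from (9), (10) and (12), with $\epsilon=c_1\bar s/4$. ■

**Proof of Theorem 6:** Put $c=c_2/4$. We first prove a stronger form of (i). Let $|F_0|\le n$, and let $g_0$ vanish outside $F_0$. We claim that some finitely supported $g$, equal to $g_0$ on $F_0$, satisfies (6) with $2c$ in place of $c$.

This is trivial if $\Phi_{17n}=0$. Otherwise take $w$ from Lemma 8, draw $\xi$ from $\mathbb P$, and set
$$g(x)=g_0(x)+Kw_x\xi_x/G_x.$$
Then $X=X^0+K\langle v,\xi\rangle$, where $X^0$ is the cost under $g_0$. For almost every $\xi$, Fubini's theorem gives $P(v\ne0,\langle v,\xi\rangle=0)=0$. Hence, as $K\to\infty$,
$$\alpha(g)\to\alpha_0+\beta(\xi)\quad\text{almost surely},\qquad\text{where }\alpha_0=P(v=0,\ X^0>0).$$
Choose $K$ so large that the two sides differ by more than $c_2\Phi/2$ with probability at most $c_2/2$.

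An evaluation of $g$ can be answered by reading one coordinate of $\xi$, so Lemma 9 applies to $\hat\beta=\hat\alpha_n-\alpha_0$. It gives
$$\mathbb P\big(|\hat\alpha_n-\alpha(g)|\ge2c\Phi\big)\ge2c.$$
Some fixed $\xi$ therefore establishes the claim. Taking $F_0=\emptyset$ proves (i).

For (ii), we may assume that every $\Phi_n$ is positive. Start with $g_0=0$, $F_0=\emptyset$ and $n_0=0$. Suppose that $g_i$ vanishes outside a finite set $F_i$. Pick $n_{i+1}\in\mathcal N$ larger than both $n_i$ and $|F_i|$. The claim provides $g_{i+1}$, equal to $g_i$ on $F_i$. Choose a finite set $F_{i+1}$, containing $F_i$ and the support of $g_{i+1}$, so large that

- $P(R\not\subset F_{i+1})\le c\,\Phi_{17n_{i+1}}$, and
- on input $g_{i+1}$, the estimator $\hat\alpha_{n_{i+1}}$ evaluates a point outside $F_{i+1}$ with probability at most $c$.

Let $g$ agree with $g_i$ on $F_i$ for every $i$, and vanish elsewhere. Replacing $g_i$ by $g$ moves the target by at most $c\,\Phi_{17n_i}$, and changes the output of $\hat\alpha_{n_i}$ with probability at most $c$. So (6) holds for $g$ at every $n_i$ with $i\ge1$. ■

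Theorems 2 and 6(i) together prove (2), with $c'=c^{3/2}$.

## 6 Exponential Convergence

We return to the question of [5] about infinite state spaces. Consider a chain as in Section 2 with infinitely many accessible states. Since $R$ is finite almost surely, only finitely many hitting probabilities $q(x)$ exceed any positive level. We can therefore sort the positive ones as $q_1\ge q_2\ge\cdots$.

**Theorem 10** *For such a chain and any $0<\gamma\le1$, the following are equivalent.*

*(a) $q_n=O(e^{-bn^\gamma})$ for some $b>0$.*

*(b) There are estimators using $n$ evaluations that, for every $g:S\to\mathbb R$, converge to $P(X>0)$ at rate $e^{-an^\gamma}$ for some $a>0$, which may depend on $g$.*

*Under (a), the estimator $\mathcal U_n$ has such a rate for every bounded $\varphi$. The estimator $\mathcal A_n$ has such a rate for $EX$ whenever $E|X|^p<\infty$ for some $p>1$.*

**Proof:** Proposition 1 gives
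$$q_{n+1}/\sqrt n\le\Phi_n\le\sum_{k>n}q_k.$$
The upper bound, together with Theorems 2 and 5, shows that (a) implies (b) and the final two assertions.

If (a) fails, then $-\ln q_k=o(k^\gamma)$ along some subsequence. Put $n=\lfloor(k-1)/17\rfloor$ for $k$ in this subsequence. The lower bound shows that $-\ln\Phi_{17n}=o(n^\gamma)$ on the resulting infinite set $\mathcal N$. Theorem 6(ii) then provides a cost function for which (b) fails. ■

The case $\gamma=1$ is exponential convergence. As another example, suppose that $S$ is the nonnegative orthant of $\mathbb Z^d$ without the origin, and that $q(x)$ lies between two decaying exponentials in $|x|$. Then $-\ln q_n$ is of order $n^{1/d}$, and the optimal error is $\exp(-\Theta(n^{1/d}))$. For such chains, exponential convergence for every cost function is possible only when $d=1$.

**Remark 3** Condition (a) is also necessary for estimating $EX$ at such a rate uniformly over cost functions with $EX^2\le2$. Run an estimator that uses $n$ evaluations on $g=0$. Among the $2n$ states with the largest hitting probabilities, some state $y$ is evaluated with probability at most $1/2$. The cost functions $g=\pm1_{\{y\}}/G_y$ give $EX=\pm q(y)$, and $EX^2\le2$ by (7). For one of them, the error is at least $q_{2n}$ with probability at least $1/4$.

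## 7 Conclusions

When work is measured in model evaluations, $\Phi_n$ is the optimal worst-case rate for tail probabilities of accumulated cost, on every almost surely absorbed countable chain. This holds up to absolute constants in the error and the budget. One untuned estimator attains the rate, and its guarantee extends to all bounded simulations of the form in Section 3. In particular, it beats the canonical rate whenever $E\sqrt{|R|}<\infty$.

Several questions remain. We have not optimized the constants, and the factors in the budget mean that (2) does not identify the best exponent when convergence is exponential. The lower bound uses costs of both signs, and we do not know whether nonnegative costs permit a faster rate. Finally, it would be useful to know for which chains the rate $\Phi_n$ can be attained with total computing time close to linear in $n$.
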